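# Private and Provably Optimal Federated Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact federated unlearning requires that, after a client leaves, the state of the system be distributed as if the client had never joined. It gives no protection against a server that has also seen the earlier states. We determine the cost of requiring both exactness and $(\varepsilon,\delta)$-differential privacy of the whole sequence of states. Consider $M$ clients, dimension $d$, $w$ departures, and probability at most $\rho$ of calling the remaining clients back on a request. For polynomial losses, convex or not, the optimal squared gradient norm is

$$\frac{d}{\varepsilon^2M^2}\cdot\max\Big\{\sqrt w,\ \min\{w,1/\rho\}\Big\}$$

up to a factor $O(\log(1/\delta))$, whenever this is at most one. The lower bound holds even with access to the deleted data and unlimited computation. The matching algorithm never contacts the departing client. It improves on the squared error of private retraining by a factor $\sqrt w$ while re-computing on only a $1/\sqrt w$ fraction of requests. We also show that schemes built on total variation stability, which keep the model unless they re-compute, must pay $1/\rho^2$ in place of $1/\rho$. A second algorithm, which applies to arbitrary losses, shows that this bound is nearly tight for $\rho\le w^{-1/3}$.

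## 1 Introduction

Federated learning (FL) [16] trains a model while the data stay on users' devices, and users may later demand that their contribution be removed. Tao et al. [21] made this demand precise. Unlearning is *exact* if the entire state after a request has the distribution it would have after training without the removed data. They obtained exact unlearning from total variation (TV) stability: if one client barely affects the distribution of the state, the old state can usually be kept. They left open whether TV stability is necessary, and whether it is the best principle available.

The purpose of unlearning is privacy, and we study their question with privacy enforced. Four features of FL shape the problem.

(I) The server sees every version of the state. Exactness constrains each version separately, and comparing two versions can expose the client who left.

(II) Secure aggregation [2] protects a computation while it runs. It does not by itself keep secrets from one request to the next.

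(III) A departing client may simply stop answering.

(IV) Calling the remaining clients back is expensive.

The direct solution is to retrain privately after each request. Over $w$ requests, composition multiplies the noise variance by $w$. Continual-release mechanisms [7, 12] reduce such factors to polylogarithmic ones, but they store secrets. To our knowledge, the best possible factor was unknown, with or without a limit on communication.

**Our Contributions.** Let
$$V=\max\{\sqrt w,\ \min\{w,1/\rho\}\}.$$

(I) We prove that every private exact scheme loses a factor $\Omega(V)$ in squared error, already for quadratic losses. In particular, no amount of communication brings the loss below $\sqrt w$.

(II) We give a scheme, `SURE`, that attains this bound for polynomial losses. It needs only the identity of the departing client.

(III) We answer the question of Tao et al. for private schemes. Keeping the model with probability $1-\rho$ costs a factor $\Omega(1/\rho^2)$, so the TV approach is quadratically worse than the optimum. A second scheme, `KOMP`, nearly attains this bound. It applies to any noisy aggregation algorithm, including non-convex training.

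| Scheme | Re-computation probability | Squared error, in units of $d/(\varepsilon M)^2$ |
|---|---|---|
| Private retraining | $1$ | $\tilde O(w)$ |
| Any scheme that keeps the model unless it re-computes | $\rho$ | $\Omega(1/\rho^2)$ |
| `KOMP` | $\rho$ | $\tilde O(\max\{w^{2/3},1/\rho^2\})$ |
| Any scheme | $\rho$ | $\Omega(V)$ |
| `SURE` | $\rho$ | $\tilde O(V)$ |

The table is for quadratic losses, and $\tilde O$ hides logarithmic factors.

## 2 Related Work

**Machine unlearning.** Cao and Yang [6] unlearn by subtracting from stored sums, and Bourtoule et al. [3] by sharding. Ginart et al. [15] and Ullah et al. [23] use stability, and the latter work introduced TV couplings for this purpose. Neel et al. [17] studied approximate unlearning without secret state. Regehr et al. [20] give nearly tight risk bounds for approximate unlearning. Successive models can leak deleted data [9], and deletions can leak the remaining data [11]. Chourasia and Shah [10] argue that deletion guarantees should be combined with differential privacy (DP).

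**Federated unlearning.** `FATS` [21] obtains TV stability by subsampling. Yin et al. [24] add Gaussian couplings for zeroth-order training. Quan et al. [19] unlearn ridge models through additive statistics, which can be recovered by probing [18]. These works do not give DP for the sequence of states, so their rates are not comparable with ours.

**Differential privacy.** Our privacy notion resembles pan-privacy under repeated intrusions [1], and polynomial lower bounds are known for continual summation in the shuffle model [22]. Those are streaming models. Our lower bound must cover algorithms that may re-read all remaining data at every step.

We use several known ideas. `SURE` adapts the two-level counter of Chan et al. [7] and the functional mechanism [25]. `KOMP` uses a Doeblin-type splitting of a distribution. Claim 2 below is a fingerprinting lemma in the style of [5, 14]. The martingale argument over the order of departures is, to our knowledge, new.

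## 3 Preliminaries

### 3.1 Federated Learning

Client $j\in[M]$ holds a dataset $\mathcal D_j$ that defines a local risk $F_j:\mathbb R^d\to\mathbb R$. For $J\subseteq[M]$, let $F_J=|J|^{-1}\sum_{j\in J}F_j$. The simplest case is the *quadratic problem*,
$$F_j(\theta)=\tfrac12\|\theta\|^2-\langle v_j,\theta\rangle,\qquad\|v_j\|\le1.$$
Here $\|\nabla F_J(\theta)\|$ is the distance from $\theta$ to the mean of the $v_j$.

### 3.2 Federated Unlearning

A learner $\mathcal L$ maps a client set $J$ and its data to a random state $\Sigma$, which contains the model. The state is everything stored between requests, by anyone, apart from the raw data. State spaces are standard Borel.

When $k\in J$ departs, the unlearner $\mathcal U$ receives $\Sigma$, $J$, $k$, $\mathcal D_k$ and fresh randomness. It either outputs a new state directly ($C=0$) or starts a *re-computation* ($C=1$). In a re-computation it may read the data of all clients in $J$ before it outputs. The scheme is *silent* if $\mathcal U$ never reads $\mathcal D_k$. Both algorithms may depend on the public parameters.

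The requests $k_1,\dots,k_w$ are fixed independently of the scheme's randomness, and $1\le w\le M/2$. After $t$ requests, $J_t$, $\Sigma_t$ and $\theta_t$ denote the client set, state and model.

**Definition 1 (Exact Federated Unlearning [21]).** The scheme is *exact* if, whenever $|J|>M-w$ and $k\in J$, applying $\mathcal U$ to a state drawn from $\mathcal L(J)$ gives a state with the law of $\mathcal L(J\setminus\{k\})$.

The scheme has *rate* $\rho$ if $\mathbb P(C_t=1)\le\rho$, and is *$\rho$-lazy* if $\mathbb P(\theta_t\ne\theta_{t-1})\le\rho$. Both conditions must hold for all data, requests and $t$. TV couplings produce lazy schemes. The *error* is the supremum of $\mathbb E\|\nabla F_{J_t}(\theta_t)\|^2$ over data, requests and $0\le t\le w$.

### 3.3 Private Federated Unlearning

The *history* is $H_t=(\Sigma_0,C_1,\Sigma_1,\dots,C_t,\Sigma_t)$.

**Definition 2 (Private Scheme).** The scheme is *$(\varepsilon,\delta)$-private* if the following holds for every request sequence. For any two inputs that differ in one client's data, the laws $P,P'$ of $H_w$ satisfy $P(A)\le e^\varepsilon P'(A)+\delta$ for all events $A$.

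Thus the computation within one request is trusted, but everything that outlives the request is visible. We assume $0<\varepsilon<1$ throughout. For sample-level requests and privacy, treat each sample as a client.

We use two standard results.

- Adding $\mathcal N(0,I)$ to a vector of Euclidean sensitivity at most $\varepsilon/\sqrt{2\ln(2/\delta)}$ is $(\varepsilon,\delta)$-DP [13].
- For zero-concentrated DP (zCDP) [4], Gaussian noise of variance $\sigma^2$ at sensitivity $s$ gives $s^2/(2\sigma^2)$-zCDP, and $(\varepsilon,0)$-DP gives $\varepsilon^2/2$-zCDP. Parameters add under adaptive composition, and $z$-zCDP implies $(z+2\sqrt{z\ln(1/\delta)},\delta)$-DP.

## 4 Our Algorithms

### 4.1 Subtract and Refresh: `SURE`

**Assumption 1 (Polynomial losses).** For a public differentiable function $h$ and a degree $p$,
$$F_j(\theta)=h(\theta)+\sum_{m=1}^p m^{-4}\langle T_{j,m},\theta^{\otimes m}\rangle,$$
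where the coefficient vector $v_j=(T_{j,1},\dots,T_{j,p})$ has Euclidean norm at most $1$.

After scaling, this covers least squares, PCA and phase retrieval with bounded data. The weights $m^{-4}$ make the error bound independent of $p$.

`SURE` stores an accurate noisy sum and one much less informative noisy report per client. Subtracting a report removes its owner exactly but leaves some noise behind. An occasional refresh clears this noise.

If $\rho\ge1/w$, let $u=\lceil V\rceil$ and draw the initial *age* $a$ uniformly from $\{0,\dots,u-1\}$. If $\rho<1/w$, let $u=w+1$ and $a=M-|J|$. Set $\sigma=5\sqrt{\ln(2/\delta)}/\varepsilon$.

> **Algorithm 1: `SURE`$(J)$**
> 1. Choose the age $a$.
> 2. Each client $j\in J$ sends $z_j=v_j+\mathcal N(0,\sigma^2I)$.
> 3. Securely aggregate $y=\sum_{j\in J}v_j+\mathcal N(0,(u+a)\sigma^2I)$.
> 4. Store $a$, $y$ and the reports $z_j$.

> **Algorithm 2: `SURE-CU`$(k)$**
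> 1. If $a<u-1$, set $y\gets y-z_k$ and $a\gets a+1$.
> 2. Otherwise, aggregate $y\gets\sum_{j\in J\setminus\{k\}}v_j+\mathcal N(0,u\sigma^2I)$ and set $a\gets0$.
> 3. Erase $z_k$ and remove $k$ from $J$.

After either algorithm, the server forms the surrogate risk $\hat F$ with coefficient vector $y/|J|$. The model is a minimizer of $\|\nabla\hat F\|$ over the unit ball, chosen by a fixed rule.

### 4.2 Keep or Compensate: `KOMP`

Now let the losses be arbitrary. In round $r$ of an $R$-round base algorithm, client $j$ computes an update $g_{j,r}$ of norm at most $1$. The update is a function of $\mathcal D_j$ and the earlier aggregates, so local steps and clipping are allowed. The aggregate is
$$y_r=\sum_{j\in J}g_{j,r}+\mathcal N(0,\sigma^2I),$$
and the model is a function of the run $y=(y_1,\dots,y_R)$.

Let $p_J$ be the density of $y$, and let $g_j$ be the concatenation of client $j$'s updates along $y$. For $0<\rho\le1$ and a small absolute constant $c$, set
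$$u=\lceil\max\{3/\rho,w^{1/3}\}\rceil,\qquad \Lambda=\lceil2\ln(200M^2u/\delta)\rceil,$$
$$\kappa=\frac{c\,\varepsilon}{u\Lambda^{3/2}},\qquad \sigma=\frac{\sqrt R}{\kappa},\qquad \tau=2\kappa\sqrt\Lambda.$$
A run is typical if its noise is not strongly aligned with any client's updates. Formally, define
$$\ell_{J,j}(y)=\sigma^{-2}\Big\langle y-\sum_{i\in J}g_i,\ g_j\Big\rangle,\qquad G_{J,a}=\{y:\ |\ell_{J,j}(y)|\le\tau+a\kappa^2\ \text{ for all }j\in J\}.$$

> **Algorithm 3: `KOMP`$(J)$**
> 1. Draw $a$ uniformly from $\{0,\dots,u-1\}$, and draw $y\sim p_J$.
> 2. Store $(a,y)$ if $y\in G_{J,a}$. Otherwise store $(a,\bot)$, with model $0$.

> **Algorithm 4: `KOMP-CU`$(k)$**, where $J'=J\setminus\{k\}$
> 1. If $a=u-1$, run Algorithm 3 on $J'$ with age $0$ and stop.
> 2. If the state is not $\bot$, then with probability $1-1/u$ store $(a+1,y)$ and stop.
> 3. Draw $y'$ with density proportional to $\varphi=p_{J'}-(1-1/u)\,p_J\mathbf 1_{G_{J,a}}$.
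> 4. Store $(a+1,y')$ if $y'\in G_{J',a+1}$, and $(a+1,\bot)$ otherwise.

In a maximal coupling, the decision to re-compute depends on the departing client's data. The coin in step 2 does not. Step 3 instead leans slightly away from that client's data, with the client's help, by exactly the amount that cancels step 2. Appendix A.2 implements step 3 with at most three runs in expectation.

## 5 Main Results

### 5.1 Unlearning Guarantees

The next two theorems are proved in Appendix A.

**Theorem 1.** Under Assumption 1, (`SURE`, `SURE-CU`) is exact, silent and $(\varepsilon,\delta)$-private, and has rate $\rho$.

**Theorem 2.** For every base algorithm, (`KOMP`, `KOMP-CU`) is exact, $\rho$-lazy and $(\varepsilon,\delta)$-private, and has rate $\rho$.

### 5.2 Convergence Analysis

The next three theorems are proved in Appendix B.

**Theorem 3.** Suppose Assumption 1 holds and each $F_{J_t}$ has a stationary point in the unit ball. Then `SURE` has error
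$$O\!\left(\frac{dV\log(2/\delta)}{\varepsilon^2M^2}\right).$$

**Theorem 4.** Let $s=\frac{\sqrt d}{\varepsilon M}\max\{1/\rho,w^{1/3}\}$.

1. On the quadratic problem, `KOMP` attains error $\tilde O(s^2)$.
2. Suppose each $F_j$ is $1$-Lipschitz and $L$-smooth, and $F_J(0)-\inf F_J\le\Delta$ for all $J$. Then `KOMP` with gradient descent produces, after every request, iterates whose expected average squared gradient norm is $\tilde O(\sqrt{L\Delta}\,s+s^2)$.

With unlimited communication, the factor $\sqrt w$ is also attainable beyond polynomial losses, for example for regularized logistic regression.

**Theorem 5.** Suppose the admissible local risks are uniformly strongly convex and $C^3$, with uniformly bounded second and third derivatives. Suppose also that the gradients of any two of them differ by a uniformly bounded amount. Then there is an exact $(\varepsilon,\delta)$-private scheme with error $O(d\sqrt w\log(2/\delta)/(\varepsilon M)^2)$. The constant depends only on these bounds.

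### 5.3 Lower Bounds

The following is our main theorem. It is proved in Appendix C.

**Theorem 6.** Let $\delta\le\varepsilon/(1000M)$. There is an absolute constant $c_0>0$ such that every exact $(\varepsilon,\delta)$-private scheme for the quadratic problem has error at least
$$c_0\min\Big\{1,\ \frac{d\,\Gamma}{\varepsilon^2M^2}\Big\},$$
where

- (a) $\Gamma=\sqrt w$ for every scheme;
- (b) $\Gamma=\min\{w,1/\rho\}$ if the scheme has rate $\rho$;
- (c) $\Gamma=1/\rho^2$ if the scheme is $\rho$-lazy, even when $w=1$.

The proof of (a) assigns each client a vector that measures its trace in the history. An accurate model correlates with the average trace of the remaining clients. An exactly unlearned model does not correlate with the traces of departed clients. If clients leave in random order, the last $u$ of them approximate the average trace to within $\varepsilon/\sqrt u$. So the average trace must keep moving, and privacy limits its total squared movement.

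**Corollary 1.** Let $\delta\le\varepsilon/(1000M)$ and $dV\le\varepsilon^2M^2$. Over the problems in Theorem 3, the minimax error of exact $(\varepsilon,\delta)$-private schemes of rate $\rho$ is $dV/(\varepsilon M)^2$, up to a factor $O(\log(1/\delta))$.

**Remark 1.** Three consequences follow.

(I) Re-computing on more than a $1/\sqrt w$ fraction of requests does not improve the minimax rate.

(II) The departing client's help does not improve it either, since Theorem 6 allows this help and `SURE` does not use it.

(III) For $1/w\le\rho\le1/\sqrt w$, the optimal factor on the quadratic problem is $1/\rho$ in general and $1/\rho^2$ for lazy schemes, up to logarithms.

**Remark 2.** Both exactness and the absence of secrets are needed for (a). Without exactness, one can keep the initial private mean for $\sqrt d/\varepsilon$ requests at the cost of a constant factor. If secrets are allowed, one can store the noise sequence of a binary-tree counter [7, 12] and add it to the exact sums. This is exact, and the models are private at a polylogarithmic cost.

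### 5.4 Unlearning Time and Space Overheads

`SURE` stores $M+1$ vectors of dimension $d+\dots+d^p$. A request costs one subtraction or, with probability at most $\rho$, one aggregation round. The server then solves the surrogate problem locally. We do not bound this local computation, which can be hard for non-convex losses.

`KOMP` stores one run and nothing per client. It uses at most $3\rho R$ rounds per request in expectation. Within a request, its aggregator must also compute the scalars $\ell_{J,j}$.

## 6 Conclusions

We determined the optimal trade-off among accuracy, privacy and re-computation for exact federated unlearning with polynomial losses. The gradient norm must grow as the fourth root of the number of departures, and a silent scheme that rarely communicates attains this rate. Keeping the model through a TV coupling works for every loss but is quadratically suboptimal. The optimal rate for general smooth non-convex losses remains open, as does the case of requests chosen after seeing the model.

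## A Omitted Proofs for Unlearning Analysis

### A.1 Proof of Theorem 1

Condition on the age $a$. If $a<u-1$, then $y-z_k$ is the sum of the remaining $v_j$ plus Gaussian noise of variance $(u+a+1)\sigma^2$. This noise is independent of the remaining reports. If $a=u-1$, the new sum has independent noise of variance $u\sigma^2$.

In both cases the state has the learner's law at age $a+1$ modulo $u$. A uniform age stays uniform, and the age $M-|J|$ is also updated correctly. So the scheme is exact. It never reads $\mathcal D_k$. It re-computes with probability $1/u\le\rho$, or never if $\rho<1/w$.

Given the initial age, the history is a function of the reports and at most $1+\lceil w/u\rceil\le2u$ aggregated sums, because $u^2\ge w$. These have independent noises, and each sum has noise variance at least $u\sigma^2$. After dividing each vector by its noise level, the total squared sensitivity is at most
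$$\frac4{\sigma^2}+2u\cdot\frac4{u\sigma^2}=\frac{12}{\sigma^2}\le\frac{\varepsilon^2}{2\ln(2/\delta)}.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

For small $c$ we have $u\kappa\le1/8$ and $2\tau\le1/(4u)$. Put $\beta=2Me^{-\Lambda}\le1/(M^2u)$. Write $G=G_{J,a}$ and $\psi=\ln(p_J/p_{J'})$.

**Claim 1.** We have $G\subseteq G_{J',a+1}$, and $|\psi|\le2\tau$ on $G$. There is a density $\bar q$, sampled by one run, with $p_{J'}\mathbf 1_{G^c}\le\beta\bar q$. Moreover, $G^c$ has probability at most $\beta$ under both $p_J$ and $p_{J'}$.

*Proof.* The density $p_J(y)$ is a constant, independent of $J$, times $\exp(-\|y-\sum_Jg_j\|^2/2\sigma^2)$. Also $\|g_j\|^2/\sigma^2\le\kappa^2$. Hence
$$|\ell_{J',j}-\ell_{J,j}|\le\kappa^2,\qquad \psi=\ell_{J,k}+\frac{\|g_k\|^2}{2\sigma^2}.$$
Since $u\kappa^2\le\tau$, the first sentence of the claim follows.

For $j\in J$, let $q_{j,\pm}$ be the density of a run on $J'$ in which $\pm(\sqrt\Lambda/\kappa)\,g_{j,r}$ is added to each aggregate. Then
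$$q_{j,\pm}/p_{J'}\ge\exp\big(\pm(\sqrt\Lambda/\kappa)\,\ell_{J',j}-\Lambda/2\big).$$
Outside $G$, some $j\in J$ has $|\ell_{J',j}|\ge\tau-\kappa^2\ge\frac32\kappa\sqrt\Lambda$. So one of these ratios is at least $e^\Lambda$. Take $\bar q$ to be the average of the $2|J|$ densities. Integrating gives the probability bound under $p_{J'}$. Tilting runs on $J$ in the same way gives it under $p_J$. $\square$

*Exactness and cost.* Define $A(\psi)=\frac u2\big(1-(1-1/u)e^\psi\big)$. On $[-2\tau,2\tau]$ this function is $u$-Lipschitz and takes values in $[1/4,3/4]$. Therefore
$$\varphi=\tfrac2uA(\psi)\,p_{J'}\mathbf 1_G+p_{J'}\mathbf 1_{G^c}\ge0.$$
Given $a<u-1$, step 2 outputs the sub-density $(1-1/u)p_J\mathbf 1_G$. Step 3 is reached with probability $\int\varphi$ and so outputs the sub-density $\varphi$. The two add up to $p_{J'}$, and every kept run lies in $G_{J',a+1}$. The state thus has the learner's law at age $a+1$. Step 1 handles $a=u-1$, and the age stays uniform.

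Step 1 or step 3 is executed with probability at most $2/u+\beta\le\rho$. Otherwise the model is unchanged and no client is contacted.

To implement step 3, repeat the following attempt until a run is accepted.

- With probability $(2/u)/(2/u+\beta)$, draw $y'\sim p_{J'}$ and accept with probability $A(\psi)\mathbf 1_G$.
- Otherwise, draw $y'\sim\bar q$ and accept with probability $p_{J'}\mathbf 1_{G^c}/(\beta\bar q)$.

One attempt outputs the sub-density $\varphi/(2/u+\beta)$. Since $\int\varphi\ge1/u$, it succeeds with probability at least $1/3$.

*Privacy.* Consider an ideal process that never stores $\bot$ and makes only the first kind of attempt. It accepts with probability $A(\hat\psi)$, where $\hat\psi$ is $\psi$ clipped to $[-2\tau,2\tau]$. It aborts if one request needs more than $4\Lambda$ attempts, or if more than $2w/u+\Lambda$ coins in step 2 call for a re-computation.

It aborts with probability at most $(w+1)e^{-\Lambda}$. This follows from $(3/4)^{4\Lambda}\le e^{-\Lambda}$ and $\mathbb Ee^{X}\le e^{2w/u}$ for $X\sim\mathrm{Bin}(w,1/u)$.

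The ideal process makes at most $5\Lambda M$ runs. At each run, the real process deviates from it only by choosing the second kind of attempt or by drawing an atypical run. This has probability at most $2u\beta$. The TV distance between the two processes is therefore at most $21\Lambda M^2ue^{-\Lambda}\le\delta/9$.

In the ideal process, condition on the age and the coins, which do not depend on the data. Pad every execution of step 3 to $4\Lambda$ attempts. Since $w/u\le u^2$, there are $O(\Lambda^2u^2)$ runs. Now replace the data of client $j$.

- Each run is $2\kappa^2$-zCDP.
- At another client's request, $\psi$ changes by at most $2\kappa^2$ for a fixed run. The acceptance bit is then $(8u\kappa^2,0)$-DP, and $8u\kappa^2\le\kappa$.
- At client $j$'s own request, $\hat\psi$ changes by at most $4\tau$. Each of the at most $4\Lambda$ acceptance bits is then $(16u\tau,0)$-DP.

The total is $O(\Lambda^2u^2\kappa^2)=O(c^2\varepsilon^2/\Lambda)$ in zCDP. For small $c$, the ideal process is $(\varepsilon,\delta/2)$-DP. Since $\delta/2+(1+e)\delta/9\le\delta$, the real process is $(\varepsilon,\delta)$-DP. $\blacksquare$

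## B Omitted Proofs for Convergence Analysis

### B.1 Proof of Theorem 3

Let $N$ be an order-$m$ tensor with independent standard Gaussian entries. Let $\|N\|_*$ be the maximum of $\langle N,a_1\otimes\dots\otimes a_m\rangle$ over unit vectors. For unit vectors,
$$\|\textstyle\bigotimes_la_l-\bigotimes_lb_l\|^2\le\sum_l\|a_l-b_l\|^2.$$
The Sudakov–Fernique inequality therefore gives $\mathbb E\|N\|_*\le m\sqrt d$. The Gaussian Poincaré inequality bounds the variance by $1$, so $\mathbb E\|N\|_*^2\le2m^2d$.

On the unit ball, the gradient of $\langle N,\theta^{\otimes m}\rangle$ has norm at most $m\|N\|_*$. The noise in $y$ has variance at most $2u\sigma^2$. Hence $X=\sup_{\|\theta\|\le1}\|\nabla\hat F(\theta)-\nabla F_J(\theta)\|$ satisfies
$$(\mathbb EX^2)^{1/2}\le\frac{\sigma\sqrt{2u}}{|J|}\sum_{m\ge1}m^{-4}\cdot m^2\sqrt{2d}=O\Big(\frac{\sigma\sqrt{ud}}M\Big).$$
Comparing the model with a stationary point of $F_J$ gives $\|\nabla F_J(\theta)\|\le2X$. Finally, $u\le2V$. $\blacksquare$

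### B.2 Proof of Theorem 4

By exactness it suffices to analyze the learner. The state $\bot$ adds at most $\beta\le M^{-2}$ to either bound.

For part 1, take $R=1$ and $g_j=(v_j,1)/\sqrt2$. Divide the noisy sum by the noisy count, after raising the count to $M/2$ if it is smaller. If the two noises are $\xi$ and $\xi_0$, the distance to the mean is at most $2(\|\xi\|+|\xi_0|)/M$. The error is $O(d/(\kappa M)^2)$.

For part 2, let $g_{j,r}=\nabla F_j(\theta^{(r-1)})$ and $\theta^{(r)}=\theta^{(r-1)}-y_r/(LM)$, starting at $0$. This is noisy gradient descent on $F_J$ with step size $\eta=|J|/(LM)\in[1/(2L),1/L]$. Smoothness gives
$$\mathbb EF_J(\theta^{(r)})\le\mathbb EF_J(\theta^{(r-1)})-\frac\eta2\,\mathbb E\|\nabla F_J(\theta^{(r-1)})\|^2+\frac{L\eta^2d\sigma^2}{2|J|^2}.$$
Summing over $r$ bounds the average squared gradient norm by $4L\Delta/R+4dR/(\kappa M)^2$. Choose $R=\lceil\kappa M\sqrt{L\Delta/d}\,\rceil$. $\blacksquare$

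### B.3 Proof of Theorem 5

Let $\theta_J^*$ minimize $F_J$. The state is the model $\theta=\theta_J^*+\mathcal N(0,\sigma^2I)$, as in output perturbation [8]. With $\gamma=1-1/\sqrt w$, the unlearner outputs
$$\theta'=\theta^*_{J'}+\gamma(\theta-\theta^*_J)+\mathcal N(0,(1-\gamma^2)\sigma^2I).$$
The new noise is again $\mathcal N(0,\sigma^2I)$, so the scheme is exact.

Consider the minimizer $\theta^*$ of $\sum_la_lF_l$, for nonnegative weights with total between $M/2$ and $M+1$. The Hessian $B$ of this sum satisfies $\|B^{-1}\|=O(1/M)$. Each $\nabla F_j(\theta^*)$ is bounded, because the weighted average of the gradients vanishes. Implicit differentiation in the weights gives
$$\partial_j\theta^*=-B^{-1}\nabla F_j=O(1/M),$$
$$\partial_i\partial_j\theta^*=-B^{-1}\Big(\nabla^2F_j\,\partial_i\theta^*+\nabla^2F_i\,\partial_j\theta^*+\sum_la_l\nabla^3F_l[\partial_i\theta^*,\partial_j\theta^*]\Big)=O(1/M^2).$$

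Let $e_t$ be the change in $\theta^*_{J_t}$ when one client's data are replaced. Then $\|e_t\|=O(1/M)$. Also $\|e_t-e_{t-1}\|=O(1/M^2)$, except at that client's own departure.

The history is a function of the independent Gaussian vectors $\theta_0$ and $\theta_t-\gamma\theta_{t-1}$. Their normalized squared sensitivity is
$$\frac{\|e_0\|^2}{\sigma^2}+\sum_{t=1}^w\frac{\|e_t-\gamma e_{t-1}\|^2}{(1-\gamma^2)\sigma^2}=O\Big(\frac{\sqrt w}{\sigma^2M^2}\Big).$$
So $\sigma^2=O(\sqrt w\log(2/\delta)/(\varepsilon M)^2)$ suffices for privacy. By smoothness the error is $O(d\sigma^2)$. $\blacksquare$

## C Omitted Proofs for Lower Bounds

Let the scheme have error $\alpha^2$, and put $\lambda=20\alpha$. We may assume $\lambda\le1/24$, since otherwise the theorem holds.

We also have $\lambda\ge8/M$. Negating one client's unit vector moves the mean by $2/M$. By privacy, the two laws of $\theta_0$ share mass at least $e^{-\varepsilon}(1-\delta)\ge1/3$. At any point, the squared distances to the two means add up to at least $2/M^2$. Hence $\alpha^2\ge1/(3M^2)$.

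### C.1 The Hard Instance and the Traces

Draw $\mu$ uniformly from $[-1,1]^d$. Let $Q_\mu$ be the product law on $\{\pm1\}^d$ with mean $\mu$. Draw $x_1,\dots,x_M$ independently from $Q_\mu$, and give client $j$ the vector $x_j/\sqrt d$. Independently, draw the requests uniformly without replacement.

Write $\hat\theta_t=\sqrt d\,\theta_t$, and let $\bar x_t$ be the mean of the $x_j$ over $J_t$. By Markov's inequality,
$$\mathbb P\big(\|\hat\theta_t-\bar x_t\|>\lambda\sqrt d/2\big)\le1/100.\tag{1}$$
Let $\mathcal F_t$ be generated by $\mu$, $x$, $k_1,\dots,k_t$ and $H_t$. Let $\mathcal F_t^+$ also contain all later requests. For a random vector $Z$, write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$.

Let $x^{j\to v}$ be $x$ with $x_j$ replaced by $v$. For fixed requests, let $L_{j,t}(v)$ be the likelihood ratio of $H_t$ under $x^{j\to v}$ against $x$. We take it to be the product of the one-step ratios. Let $\hat L_{j,t}(v)$ be this ratio clipped to $[e^{-\varepsilon},e^\varepsilon]$. Define the *trace* of client $j$, the average trace, and the trace of the $t$-th departing client:
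$$\zeta_{j,t}=\mathbb E_{v\sim Q_\mu}\big[(v-\mu)\hat L_{j,t}(v)\big],\qquad \bar\zeta_t=\frac1{|J_t|}\sum_{j\in J_t}\zeta_{j,t},\qquad Z_t=\zeta_{k_t,t}.$$
All three are $\mathcal F_t$-measurable. Two small error terms will appear:
$$\eta=\sqrt{12\varepsilon\delta}\le\frac{\varepsilon}{\sqrt M},\qquad b=4\delta\lambda d\le\frac d{6000M}.$$

**Lemma 1.**

1. Always $\|\zeta_{j,t}\|\le2\varepsilon$.
2. If $j$ departed before step $t$, or if $j\ne k_t$ and $C_t=0$, then $\zeta_{j,t}=\zeta_{j,t-1}$.
3. Conditionally on any request sequence, $\|\mathbb E[\zeta_{j,t}\mid\mathcal F_s^+]-\zeta_{j,s}\|_2\le\eta$ for $s\le t$.
4. Conditionally on any request sequence, every function $g(x,H_t)$ of norm at most $\lambda\sqrt d$ satisfies
$$\big|\mathbb E\langle g(x,H_t),\zeta_{j,t}\rangle-\mathbb E\langle g(x^{j\to v},H_t),x_j-\mu\rangle\big|\le b.$$
Here $v\sim Q_\mu$ is a fresh draw, and $H_t$ is generated from $x$ in both terms.

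*Proof.* The covariance of $Q_\mu$ is at most $I$. So for every scalar function $f$,
$$\|\mathbb E_v[(v-\mu)f(v)]\|^2\le\mathbb E_vf(v)^2.\tag{2}$$
Taking $f=\hat L_{j,t}-1$ proves part 1. In both cases of part 2, the transition taken at step $t$ does not depend on $x_j$, so its likelihood ratio is $1$.

Fix $x$, $v$ and the requests. Let $P,P'$ be the laws of $H_t$ under $x$ and $x^{j\to v}$. By privacy, the measures $(P'-e^\varepsilon P)_+$ and $(e^{-\varepsilon}P-P')_+$ each have mass at most $\delta$. Thus
$$\|\hat L_{j,t}(v)\,P-P'\|_1\le2\delta.\tag{3}$$
Applying (3) at times $s$ and $t$ shows that $\mathbb E_P[\hat L_{j,t}(v)\mid H_s]-\hat L_{j,s}(v)$ has mean absolute value at most $4\delta$. It is bounded by $3\varepsilon$, so its mean square is at most $\eta^2$. Now (2) gives part 3.

For part 4, we have $|\langle g,v-\mu\rangle|\le2\lambda d$. By (3), $\mathbb E\langle g,\zeta_{j,t}\rangle$ is within $b$ of $\mathbb E\langle g(x,H_t'),v-\mu\rangle$, where $H_t'$ is generated from $x^{j\to v}$. Finally exchange $x_j$ and $v$, which are i.i.d. given $\mu$. $\square$

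Given $\mathcal F_s$, the later requests are uniform in $J_s$. Averaging part 3 over them gives, for $s\le t$,
$$\|\mathbb E[\bar\zeta_t\mid\mathcal F_s]-\bar\zeta_s\|_2\le\eta,\qquad \|\mathbb E[Z_t\mid\mathcal F_{t-1}]-\bar\zeta_{t-1}\|_2\le\eta.\tag{4}$$
Put $D_t=Z_t-\mathbb E[Z_t\mid\mathcal F_{t-1}]$. These are martingale differences with $\|D_t\|_2\le2\varepsilon$.

### C.2 Consequences of Accuracy and Exactness

Let $\Phi$ be the projection onto the ball of radius $\lambda\sqrt d$. For a time $T$ and an event $\mathcal E$ determined by $H_T$, define the test vector
$$g=\Phi(\hat\theta_T-\bar x_T)\,\mathbf 1_{\mathcal E}.$$

**Claim 2.** If $\mathbb P(\mathcal E^c)\le1/100$, then $\sum_{j=1}^M\mathbb E\langle g,\zeta_{j,T}\rangle\ge d/3$.

*Proof.* Let $e_j=g(x^{j\to v},H_T)-g(x,H_T)$, which vanishes for $j\notin J_T$. By Lemma 1(4), the sum is at least
$$\mathbb E\Big\langle g,\sum_{j=1}^M(x_j-\mu)\Big\rangle+\mathbb E\sum_{j\in J_T}\langle e_j,x_j-\mu\rangle-Mb.$$

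Given $x$, the vector $g$ is independent of $\mu$. The uniform prior gives $\mathbb E[\mu\mid x]=\sum_jx_j/(M+2)$. So $\mathbb E[\sum_j(x_j-\mu)\mid x]$ has norm at most $2\sqrt d$, and the first term is at least $-2\lambda d\ge-d/12$.

Let $m=|J_T|$ and $j\in J_T$. Since $\Phi$ is $1$-Lipschitz, $\|e_j\|\le2\sqrt d/m$, and $2\sqrt d/m\le\lambda\sqrt d/2$. If $\mathcal E$ holds and $\|\hat\theta_T-\bar x_T\|\le\lambda\sqrt d/2$, then no projection occurs and $e_j=(x_j-v)/m$.

By (1), these conditions fail with probability at most $1/50$. When they fail, replacing $e_j$ by $(x_j-v)/m$ changes each summand by at most $8d/m$. Since $\mathbb E\langle x_j-v,x_j-\mu\rangle=2d/3$, the second term is at least $2d/3-8d/50$. The three terms add up to more than $d/3$. $\square$

**Claim 3.** Let $1\le s\le t\le T$, and suppose $\mathcal E$ is determined by $C_{t+1},\dots,C_T$. Then $\zeta_{k_s,T}=Z_s$ and $|\mathbb E\langle g,Z_s\rangle|\le b$.

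*Proof.* The identity is Lemma 1(2). Fix the requests. By exactness, the law of $\Sigma_t$ depends only on the data in $J_t$. All later steps use only $\Sigma_t$, those data and fresh randomness. So $g$ is independent of $x_{k_s}$ given $\mu$, and $\mathbb E\langle g,x_{k_s}-\mu\rangle=0$. The mean $\bar x_T$ does not involve $x_{k_s}$, so Lemma 1(4) gives the claim. $\square$

Since $t\le|J_t|\le M$, under the hypotheses of both claims we obtain
$$\frac1{|J_t|}\,\mathbb E\Big\langle g,\sum_{j\in J_t}\zeta_{j,T}\Big\rangle\ge\frac d{3M}-b.\tag{5}$$
For $t=0$, this follows from Claim 2 alone.

### C.3 Proof of Theorem 6(a)

Let $u=\lfloor\sqrt w\rfloor$. The martingale $Y_t=\mathbb E[\bar\zeta_w\mid\mathcal F_t]$ is bounded by $2\varepsilon$ and has orthogonal increments. So for some $T\in\{u,2u,\dots,u^2\}$,
$$\|Y_T-Y_t\|_2\le2\varepsilon/\sqrt u\qquad\text{for all }T-u\le t\le T.$$

By (4), $\bar\zeta_T-Z_t$ is within $3\eta$ of $Y_T-Y_{t-1}-D_t$ in $\|\cdot\|_2$. Average over $T-u<t\le T$ and use the orthogonality of the $D_t$:
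$$\Big\|\bar\zeta_T-\frac1u\sum_{t=T-u+1}^TZ_t\Big\|_2\le3\eta+\frac{2\varepsilon}{\sqrt u}+\frac{2\varepsilon}{\sqrt u}\le\frac{7\varepsilon}{\sqrt u}.$$

Take the test vector $g$ at time $T$, with $\mathcal E$ the sure event. By (5) with $t=T$ and Claim 3,
$$\frac d{4M}\le\frac d{3M}-2b\le\mathbb E\Big\langle g,\ \bar\zeta_T-\frac1u\sum_{t=T-u+1}^TZ_t\Big\rangle\le\lambda\sqrt d\cdot\frac{7\varepsilon}{\sqrt u}.$$
Thus $\lambda\ge\sqrt{du}/(28\varepsilon M)$. $\blacksquare$

### C.4 Proof of Theorem 6(b)

If $\rho>1/100$, the bound follows from (a). Otherwise let $u=\min\{w,\lfloor1/(100\rho)\rfloor\}$. For $0\le t\le u$, define
$$\mathcal E_t=\{C_{t+1}=\dots=C_u=0\},\qquad g_t=\Phi(\hat\theta_u-\bar x_u)\,\mathbf 1_{\mathcal E_t}.$$
Each $\mathcal E_t$ fails with probability at most $1/100$. We bound $\mathbb E\langle g_t,\bar\zeta_t\rangle$ from both sides.

On $\mathcal E_t$, Lemma 1(2) gives
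$$\sum_{j\in J_t}\zeta_{j,u}=|J_t|\,\bar\zeta_t+\sum_{s=t+1}^u(Z_s-\zeta_{k_s,s-1}).$$
By Lemma 1(3), each term in the last sum is within $\eta$ of the martingale difference $Z_s-\mathbb E[Z_s\mid\mathcal F^+_{s-1}]$. That sum therefore has $\|\cdot\|_2$ at most $2\varepsilon\sqrt u+u\eta\le3\varepsilon\sqrt u$. Since $|J_t|\ge u$, inequality (5) yields
$$\mathbb E\langle g_t,\bar\zeta_t\rangle\ge\frac d{3M}-b-\frac{3\varepsilon\lambda\sqrt d}{\sqrt u}.\tag{6}$$

For the other side, $g_{t-1}$ and $g_t$ differ only if $C_t=1$. By Claim 3 and Lemma 1(1), $\mathbb E\langle g_{t-1},Z_t\rangle\le b+2\varepsilon\rho\lambda\sqrt d$. With (4), this gives
$$\mathbb E\langle g_{t-1},\bar\zeta_{t-1}\rangle\le b+\lambda\sqrt d\,(2\varepsilon\rho+\eta)-\mathbb E\langle g_{t-1},D_t\rangle.\tag{7}$$

Let $t^*$ be the last re-computation up to time $u$, or $0$ if there is none. Then
$$\sum_{t=1}^u\langle g_{t-1},D_t\rangle=\Big\langle g_u,\sum_{t^*<t\le u}D_t\Big\rangle.$$
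The inner sum is the full martingale sum minus a partial sum. By Doob's maximal inequality, its $\|\cdot\|_2$ is at most $(1+2)\cdot2\varepsilon\sqrt u$.

Average (7) over $1\le t\le u$ and compare with (6):
$$\frac d{4M}\le\lambda\sqrt d\,\Big(\frac{9\varepsilon}{\sqrt u}+2\varepsilon\rho+\eta\Big)\le\frac{11\varepsilon\lambda\sqrt d}{\sqrt u}.$$
Since $u\ge\min\{w,1/(200\rho)\}$, the bound follows. $\blacksquare$

### C.5 Proof of Theorem 6(c)

Here let $g_t=\Phi(\hat\theta_t-\bar x_t)$ for $t=0,1$. Let $e=\bar x_1-\bar x_0$, so that $\|e\|\le2\sqrt d/M\le\lambda\sqrt d/2$. We have three estimates.

- By Claim 2 and the uniform choice of $k_1$, $\mathbb E\langle g_0,\zeta_{k_1,0}\rangle\ge d/(3M)$. Applying Lemma 1(4) at times $0$ and $1$ gives $\mathbb E\langle g_0,Z_1\rangle\ge d/(3M)-2b$.
- By Claim 3, $|\mathbb E\langle g_1,Z_1\rangle|\le b$.
- By Lemma 1(4), $|\mathbb E\langle e,Z_1\rangle|\le b$. Indeed, $e$ does not involve the history, and $x^{k_1\to v}$ is independent of $x_{k_1}$ given $\mu$ and $k_1$.

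Hence $\mathbb E\langle g_0-g_1-e,Z_1\rangle\ge d/(3M)-4b$.

If $\theta_1\ne\theta_0$, which has probability at most $\rho$, then $\|g_0-g_1-e\|\le3\lambda\sqrt d$. If $\theta_1=\theta_0$, this norm is at most $4\sqrt d/M$, and it is zero unless the event in (1) occurs at time $0$. Since $\|Z_1\|\le2\varepsilon$,
$$\frac d{3M}-4b\le2\varepsilon\Big(3\rho\lambda\sqrt d+\frac{4\sqrt d}{100M}\Big).$$
Using $\varepsilon\sqrt d\le d$, we get $d/(4M)\le6\varepsilon\rho\lambda\sqrt d$. Thus $\lambda\ge\sqrt d/(24\rho\varepsilon M)$. $\blacksquare$
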